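# How Much Can Relaxation Steps Accelerate a Bundle Method?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixed algorithm lets an auxiliary method move the center of a proximal bundle method after each serious step, provided that the objective function does not increase. We determine what the best auxiliary method can gain in the worst case. The algorithms are deterministic, the proximal parameter is fixed, and all cutting planes are discarded at each serious step. The objective is convex and Lipschitz, its initial level set is bounded, and the dimension is unrestricted. Let the auxiliary method make at most $q$ oracle calls per serious step, where $1\le q=O(\varepsilon^{-2})$. Then the optimal number of serious steps for accuracy $\varepsilon$ has order $\min\{\varepsilon^{-1},\varepsilon^{-2}/q\}$, and the optimal total number of calls has order $\min\{\varepsilon^{-3},\varepsilon^{-4}/q\}$. If the auxiliary method may increase the objective by $\eta$ and may adjust the parameter of the descent test, the optimal number of serious steps becomes $\min\{\varepsilon^{-1},\varepsilon^{-2}/q,\varepsilon^{-1/2}+(q\eta^2)^{-1/3}\}$, up to a logarithmic factor in the last summand. The same estimates hold for the number of exact proximal steps.

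**Keywords:** Nondifferentiable optimization · Mixed algorithms · Bundle methods · Proximal point method · Relaxation condition · Oracle complexity

## 1 Introduction

Minimization methods are often combined in the hope of faster convergence. Yarullin [1] builds such mixed algorithms on a proximal bundle method. After a serious step all cutting planes are discarded, and any other method may supply the next center. The only requirement is the relaxation condition: the new center must be no worse than the point just found. It is proved in [1] that this freedom does not destroy convergence.

We ask whether it can improve the worst-case rate. An auxiliary method with no budget could solve the problem by itself, so we allow it $q$ oracle calls per serious step. Its memory and arithmetic are unlimited, and it may use all the discarded planes. Line searches, safeguarded momentum and subspace searches are covered whenever they fit into this budget.

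We consider deterministic algorithms with a fixed proximal parameter, applied to Lipschitz convex functions in unrestricted dimension. In this setting no mixed algorithm is better, in order of magnitude, than running the bundle method and the subgradient method independently side by side. The obstacle is the relaxation condition itself. We weaken it by a tolerance $\eta$ and find the resulting number of serious steps, up to a logarithm, for every $\eta$.

## 2 Problem Setting

Let $f$ be a convex function on $\mathbb R^n$ with Lipschitz constant $M$. Let $x_0$ be a starting point whose level set $L(x_0)=\{x:f(x)\le f(x_0)\}$ has diameter at most $D$. Fix a minimizer $x^*$ and put $f^*=f(x^*)$. A call of the oracle at $x$ returns $f(x)$ and a subgradient $s(x)\in\partial f(x)$. The problem is *solved* once the oracle is called at an $\varepsilon$-solution, that is, at a point with $f(x)\le f^*+\varepsilon$.

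We are given a proximal parameter $\mu>0$, a number $\theta\in(0,1)$, an integer budget $q$ and a tolerance $\eta\ge0$. Put

$$N=\frac{M^2D^2}{\varepsilon^2},\qquad P=\frac{\mu D^2}{\varepsilon},\qquad Q=\Big(\frac{M^2D^2}{q\eta^2}\Big)^{1/3},$$

with $Q=\infty$ for $\eta=0$. We assume throughout that

$$M\le\mu D,\qquad 0<\varepsilon\le MD/2,\qquad 1\le q\le N. \tag{1}$$

For fixed $\mu$ the first inequality can be met by enlarging $D$. It follows from (1) that $2\le\sqrt N\le P$. In estimates written in terms of $N,P,Q$, the constants in $O$, $\Omega$ and $\Theta$ depend only on $\theta$.

We write $t_+=\max\{t,0\}$ and denote the proximal gap by

$$\Delta(x)=\max_y\Big\{f(x)-f(y)-\frac\mu2\|y-x\|^2\Big\}.$$

## 3 Mixed Algorithms

The basic block is the *cycle* $\pi(x,\vartheta)$ with center $x$ and descent parameter $\vartheta\in(0,1)$.

**Step 0.** Put $i=0$, $z_0=x$, and call the oracle at $z_0$.

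**Step 1.** With $\hat f_i(y)=\max_{0\le j\le i}\{f(z_j)+\langle s(z_j),y-z_j\rangle\}$, compute

$$z_{i+1}=\arg\min_y\Big\{\hat f_i(y)+\frac\mu2\|y-x\|^2\Big\},\qquad \delta_i=f(x)-\hat f_i(z_{i+1})-\frac\mu2\|z_{i+1}-x\|^2 .$$

**Step 2.** Call the oracle at the trial point $z_{i+1}$. If $f(z_{i+1})\le f(x)-\vartheta\delta_i$, return $z_{i+1}$ (a serious step). Otherwise increase $i$ by one and go to Step 1.

Iteration $k=0,1,\dots$ of a *mixed algorithm* has two parts.

**Cycle.** Choose $\theta_k\in[\theta,1)$ and find $y_k=\pi(x_k,\theta_k)$.

**Relaxation.** Make at most $q$ calls at arbitrary points, and choose $x_{k+1}$ such that

$$f(x_{k+1})\le f(y_k)+\eta. \tag{2}$$

All choices are deterministic functions of the parameters of Section 2 and of all earlier answers of the oracle. Condition (2) must hold on every admissible problem.

Let $\mathcal K(q,\eta)$ be the least number of iterations within which some mixed algorithm solves every admissible problem, for every dimension and every oracle. Define $\mathcal T(q,\eta)$ in the same way for the total number of calls.

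*Remark 1.* For $\eta=0$ and $\theta_k=\theta$ this is the main procedure of [1], with a budget imposed on the auxiliary method. We omit its stopping test, which can only cut a run short. We study one run of the procedure, and not the outer loop of [1] that restarts it with smaller stopping tolerances.

*Remark 2.* The complexity reported in [1] is $O(\varepsilon^{-6})$. For the classical proximal bundle method with fixed $\mu$, the bound $O(\varepsilon^{-3})$ is due to Kiwiel [2] and is refined in [3,4]. The order $\varepsilon^{-2}$ is reached by tuning $\mu$ [3] or by changing the descent test [4,5]. The accelerated bundle method of [6] also replaces that test. Here the cycle is retained, and we optimize over the auxiliary method.

For exact proximal steps, Güler's method [7] reduces their number from $O(P)$ to $O(\sqrt P)$, but its centers are not required to satisfy (2). The monotone scheme of [8] controls the values at its output points and leaves the extrapolated points unrestricted. For smooth functions, line searches make accelerated gradient steps fully monotone [9]. We know of no earlier lower bound for proximal steps under condition (2).

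We recall some standard properties of a cycle. By the optimality condition in Step 1,

$$z_{i+1}=x-\hat s/\mu,\qquad \hat s\in\operatorname{conv}\{s(z_0),\dots,s(z_i)\}. \tag{3}$$

The *aggregate plane* $a(y)=\hat f_i(z_{i+1})+\langle\hat s,y-z_{i+1}\rangle$ satisfies

$$a\le f,\qquad a(x)=f(x)-\delta_i+\frac{\|\hat s\|^2}{2\mu},\qquad\text{and hence}\quad \delta_i\ge\frac{\|\hat s\|^2}{2\mu}. \tag{4}$$

Since $\hat f_i\le f$, we have $\delta_i\ge\Delta(x)$. Therefore

$$f(y_k)\le f(x_k)-\theta\Delta(x_k). \tag{5}$$

The next two lemmas are known (see [3,4]). We prove them in the form needed below.

**Lemma 1.** *If $f(x)-f(y)\ge h>0$ and $\|x-y\|\le r$, then $\Delta(x)\ge\frac12\min\{h,h^2/(\mu r^2)\}$.*

*Proof.* For $\lambda\in[0,1]$ the point $x+\lambda(y-x)$ gives $\Delta(x)\ge\lambda h-\lambda^2\mu r^2/2$. Take $\lambda=\min\{1,h/(\mu r^2)\}$. ∎

**Lemma 2.** *If $\gamma=(1-\vartheta)\Delta(x)>0$, the cycle $\pi(x,\vartheta)$ makes at most $4+23M^2/(\mu\gamma)$ calls.*

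*Proof.* Put $A=8M^2/\mu$, $d_i=\delta_i-\Delta(x)$ and $g_i=f(z_{i+1})-\hat f_i(z_{i+1})$. Then $0\le d_i\le g_i$ and $d_0\le\delta_0\le A$.

Let $i\ge1$. Strong convexity and $\hat f_i\ge\hat f_{i-1}$ give $d_{i-1}-d_i\ge\frac\mu2\|z_{i+1}-z_i\|^2$. Since $\hat f_i(z_i)=f(z_i)$, we also have $g_i\le2M\|z_{i+1}-z_i\|$. Thus

$$d_{i-1}-d_i\ge g_i^2/A\ge d_i^2/A .$$

If $d_i>0$, this implies $1/d_i-1/d_{i-1}\ge1/(A+d_i)\ge1/(2A)$. Hence $d_i\le2A/i$.

A failed test at Step 2 implies $g_i>(1-\vartheta)\delta_i\ge\gamma$. Suppose that the tests $0,\dots,2m$ fail, where $m\ge1$. Summing over $m<i\le2m$ gives $m\gamma^2/A\le d_m\le2A/m$, so $m\le\sqrt2A/\gamma$. The cycle therefore ends at an index $i\le2+2\sqrt2A/\gamma$, after $i+2$ calls. ∎

These lemmas give the benchmark with which mixed algorithms will be compared.

**Theorem 1.** *There is a mixed algorithm with $\eta=0$ and $\theta_k=\theta$ that solves the problem in $O(\min\{P,N/q\})$ iterations, with $O(N)$ calls per iteration.*

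*Proof.* Take $x_{k+1}=y_k$. Spend the $q$ calls of each relaxation on an independent run of the subgradient method $w_{j+1}=w_j-\varepsilon s(w_j)/M^2$, $w_0=x_0$. While $f(w_j)>f^*+\varepsilon$, each of its steps decreases $\|w_j-x^*\|^2$ by more than $\varepsilon^2/M^2$. This run solves the problem within $\lceil N\rceil$ calls, that is, in $O(N/q)$ iterations.

Now put $E_k=f(x_k)-f^*\le MD\le\mu D^2$. Lemma 1 gives $\Delta(x_k)\ge E_k^2/(2\mu D^2)$. By (5), $1/E_k$ grows by at least $\theta/(2\mu D^2)$ per iteration, so $E_k\le\varepsilon$ for $k\ge2P/\theta$. While $E_k>\varepsilon$, Lemma 2 bounds the number of calls in a cycle by $4+46N/(1-\theta)$. A relaxation adds at most $q\le N$ calls. ∎

## 4 Lower Estimates

We use a resisting oracle built from orthogonal directions, following Nemirovski and Yudin [10]. Shifted linear pieces appear in [11], and lower bounds for proximal oracles without condition (2) appear in [12].

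The difficulty here is that a cycle may make order $N$ calls, which is enough for an unconstrained method to solve the whole problem. We show that a cycle can uncover many relevant pieces only by paying with a decrease of $f$. Condition (2) limits the total payment.

Put $x_0=0$, $R=D/4$ and $\alpha=32\varepsilon/D$. Take integers $J\ge1$, $m\ge0$ and positive numbers $H,\phi,\beta$ such that

$$H\le R/4,\qquad \phi\ge36\alpha,\qquad \beta=\phi\sqrt J\le M/2. \tag{6}$$

Let $e_0,\dots,e_{J+m}$ be orthonormal. Put $u(x)=\langle e_0,x\rangle$ and $t_j=jH/J$. Define the *walls* and the *decoys*, respectively, by

$$p_j(x)=\beta\langle e_j,x\rangle+\phi\,(u(x)-t_j)\quad(1\le j\le J),\qquad p_j(x)=\beta\langle e_j,x\rangle\quad(J<j\le J+m).$$

The objective function is

$$f(x)=\psi(x)-\alpha u(x)+2\alpha(\|x\|-R)_+,\qquad \psi=\max\{0,p_1,\dots,p_{J+m}\}. \tag{7}$$

A wall obstructs movement along $e_0$ until its vector $e_j$ is known. The decoys serve only to make the cycles long.

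**Lemma 3.** *The function (7) is admissible and $f(0)=0$. If $\langle e_J,x\rangle=0$, then*

$$f(x)\ge-\alpha H+\psi(x)/2, \tag{8}$$

*and $x$ is not an $\varepsilon$-solution.*

*Proof.* The Lipschitz constant is at most $\sqrt{\beta^2+\phi^2}+3\alpha\le2\beta\le M$. We have $f(0)=0$ and $f(x)\ge\alpha(\|x\|-2R)$, so $L(0)$ has diameter at most $4R=D$.

The point $\tilde x=\frac R2\big(e_0-\frac\phi\beta\sum_{j=1}^Je_j\big)$ has norm less than $R$, and $\psi(\tilde x)=0$. Hence $f^*\le-\alpha R/2$.

If $\langle e_J,x\rangle=0$, then $\psi(x)\ge\phi(u(x)-H)$. Thus $\alpha u(x)\le\alpha H+\psi(x)/2$, which gives (8). It follows that $f(x)-f^*\ge\alpha R/4=2\varepsilon$. ∎

Fix a mixed algorithm and an integer $K\ge1$, and take $n=1+J+m+K(q+1)$. The vector $e_0$ is fixed in advance, and all pieces $p_j$ are initially *hidden*. To *reveal* $p_j$ means to choose $e_j$ orthogonal to the vectors already chosen and to all points called so far, including the current one.

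A repeated call receives its previous answer. At a new point $x$, let $j$ be the least index of a hidden wall. Let $V$ be the largest of $0$, $\phi(u(x)-t_j)$ and the values of the revealed pieces at $x$. The oracle selects a piece as follows.

1. If a revealed piece has value $V$, it selects that piece.
2. Otherwise, if $V=\phi(u(x)-t_j)$, it reveals and selects wall $j$.
3. Otherwise $V=0$. It reveals and selects a decoy, or selects the zero function if no decoy is left.

It returns the value (7) with $\psi(x)=V$. The returned subgradient is the gradient of the selected piece plus $-\alpha e_0+r(x)$, where $r(x)=2\alpha x/\|x\|$ for $\|x\|>R$ and $r(x)=0$ otherwise.

The construction stops when wall $J$ is revealed or $K$ iterations are complete. The remaining vectors are then chosen by the same orthogonality rule. The dimension is sufficient: by (3), each trial point lies in the span of earlier called points and chosen vectors, so only centers and relaxation calls add further dimensions. A cycle cannot last forever, since otherwise we could complete the vectors in the same way and contradict Lemma 2.

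Every vector that is hidden just before a call at $x$ is orthogonal to $x$. Hence, for the final function, $V=\psi(x)$ and the selected piece is active at $x$. The constructed run is therefore a genuine run on $f$. By Lemma 3, none of its calls solves the problem.

**Lemma 4.** *Let $i$ be the least index of a hidden wall at the start of a cycle with center $x$. If wall $j$ is revealed in this cycle, then*

$$t_j-t_i\le\frac{4\alpha}\mu+\frac{16\Delta(x)}\phi, \tag{9}$$

$$t_j-t_i\le\frac{4\alpha}\mu+\frac{2(f(x)+\alpha H)}\phi, \tag{10}$$

$$t_j-t_i\le2\sqrt{\phi H/\mu}. \tag{11}$$

*Proof.* The right-hand sides are nonnegative, by (8) in the case of (10). We may therefore assume $j>i$, so that wall $j$ is revealed at a trial point $z$. By (3),

$$\mu(x-z)=\sum_l\lambda_l\nabla p_l-\alpha e_0+r,\qquad\lambda_l\ge0,\quad\sum_l\lambda_l\le1,\quad\|r\|\le2\alpha. \tag{12}$$

Consequently $u(z)-u(x)\le3\alpha/\mu$. Also, for every $I\subset\{1,\dots,J+m\}$,

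$$\mu\sum_{l\in I}\langle e_l,x-z\rangle\le\beta+2\alpha\sqrt{|I|}. \tag{13}$$

Put $\Gamma=\phi(t_j-t_i-3\alpha/\mu)$. We have $\psi(z)=\phi(u(z)-t_j)$ and $\psi(x)\ge\phi(u(x)-t_i)$. Together with the bound on $u(z)-u(x)$, this gives

$$\psi(x)-\psi(z)\ge\Gamma+\phi\,(u(x)-u(z))_+ . \tag{14}$$

In particular $\Gamma\le\psi(x)$, and (10) follows from (8).

To prove (9) we may assume $\Gamma>0$. Put

$$I=\{l:\ p_l(x)>\psi(x)-\Gamma/2\},\qquad w=\frac\Gamma{2\beta}\sum_{l\in I}e_l .$$

For $l\in I$, whether $p_l$ is a wall or a decoy, (14) yields

$$\beta\langle e_l,x-z\rangle\ge p_l(x)-p_l(z)-\phi\,(u(x)-u(z))_+\ge\Gamma/2 .$$

Substituting this in (13) and multiplying by $\Gamma/(2\beta)$, we obtain $\mu\|w\|^2\le\Gamma/2+2\alpha\|w\|$. The inequality $2\alpha t\le\mu t^2/2+2\alpha^2/\mu$ then gives

$$\mu\|w\|^2\le\Gamma+4\alpha^2/\mu .$$

The move from $x$ to $x-w$ lowers each piece in $I$ by $\Gamma/2$. It changes neither $u$ nor the other pieces. Since $\psi(x)\ge\Gamma$, we get $\psi(x-w)\le\psi(x)-\Gamma/2$. By convexity, $\psi(x-w/4)\le\psi(x)-\Gamma/8$. Using $x-w/4$ in the definition of $\Delta(x)$, we find

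$$\Delta(x)\ge\frac\Gamma8-2\alpha\Big\|\frac w4\Big\|-\frac\mu2\Big\|\frac w4\Big\|^2\ge\frac\Gamma8-\frac{2\alpha^2}\mu-\frac{\mu\|w\|^2}{16}\ge\frac\Gamma{16}-\frac{9\alpha^2}{4\mu}.$$

Thus $\Gamma\le16\Delta(x)+36\alpha^2/\mu$, and (9) follows because $\phi\ge36\alpha$.

Finally, take $I=\{i,\dots,j-1\}$ in (13). For $l\in I$ we have $\langle e_l,x\rangle=0$ and $p_l(z)\le\psi(z)$, so $\beta\langle e_l,x-z\rangle\ge\phi(t_j-t_l)$. Therefore

$$\frac{\mu\phi H}{\beta J}\cdot\frac{(j-i)^2}2\le\beta+2\alpha\sqrt J\le2\beta .$$

Since $\beta^2=\phi^2J$, this is (11). ∎

**Lemma 5.** *Let $J=8qK$. Suppose that either*

$$\phi\ge\frac{128\alpha}\theta,\qquad H\ge\frac{16\alpha K}\mu,\qquad H\ge\frac{128K\eta}{\theta\phi}, \tag{15}$$

*or*

$$H\ge16K^2\phi/\mu. \tag{16}$$

*Then wall $J$ is not revealed in the first $K$ iterations.*

*Proof.* Suppose that it is revealed in iteration $k\le K-1$. For $l\le k$, let $b_l$ be the difference $t_j-t_i$ of Lemma 4 for the last wall revealed in cycle $l$. Put $b_l=0$ if there is no such wall.

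Walls are revealed in order. Cycle $l$ reveals at most $1+Jb_l/H$ of them, and a relaxation reveals at most $q$. Since $K(q+1)\le J/4$, it follows that

$$\sum_{l\le k}b_l\ge3H/4. \tag{17}$$

Under (16), inequality (11) bounds this sum by $2K\sqrt{\phi H/\mu}\le H/2$, contrary to (17).

Now assume (15). From (2), (5) and $f(x_0)=0$ we have

$$\theta\sum_{l<k}\Delta(x_l)+f(x_k)\le K\eta .$$

Apply (9) for $l<k$ and (10) for $l=k$. Since $f(x_k)+\alpha H\ge0$, we obtain

$$\sum_{l\le k}b_l\le\frac{4\alpha K}\mu+\frac{16}{\theta\phi}\Big(\theta\sum_{l<k}\Delta(x_l)+f(x_k)+\alpha H\Big)\le\frac H4+\frac H8+\frac H8 .$$

This again contradicts (17). ∎

**Theorem 2.** *Under the assumptions of Section 2,*

$$\mathcal K(q,\eta)=\Omega\big(\min\{P,\ N/q,\ \sqrt P+Q\}\big),\qquad \mathcal T(q,0)=\Omega\big(N\min\{P,\ N/q\}\big).$$

*Proof.* Let $J=8qK$. We use two choices of parameters.

1) Take $\beta=M/2$, $\phi=\beta/\sqrt J$ and $H=\max\{16\alpha K/\mu,\ 128K\eta/(\theta\phi)\}$. Substitution shows that (6) and (15) hold if

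$$K\le\min\{2^{-13}P,\ 2^{-29}\theta^2N/q,\ 2^{-9}\theta^{2/3}Q\}.$$

2) Take $H=R/4$, $\phi=64\alpha$ and $\beta=\phi\sqrt J$. Then (6) and (16) hold if $K\le2^{-27}N/q$ and $K^2\le2^{-19}P$.

Put $c_0=2^{-29}\theta^2$. By Lemma 5, $\mathcal K(q,\eta)>K$ for every positive integer

$$K\le c_0\min\big\{P,\ N/q,\ \max\{\sqrt P,Q\}\big\}.$$

Together with $\mathcal K\ge1$, this proves the first estimate.

Let now $\eta=0$ and $K=\lfloor c_0\min\{P,N/q\}\rfloor$. Suppose first that $K\ge1$. Use choice 1), for which $H=16\alpha K/\mu$, with $m=\lceil KN\rceil$ decoys. If the first $K$ iterations contain at least $m$ calls, there is nothing to prove. Otherwise the decoys do not run out, and every answer selects one of the pieces $p_j$.

Let $\nu_k$ be the number of planes in the last model of cycle $k$, and let $\hat s$ be the last aggregate subgradient of that cycle. It has the form (12) with $\sum_l\lambda_l=1$ and at most $\nu_k$ nonzero weights. Projecting on the span of $e_1,\dots,e_{J+m}$ gives $\|\hat s\|\ge\beta/\sqrt{\nu_k}-2\alpha$. By (4) and the descent test,

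$$\frac{\beta^2}{\nu_k}\le2\|\hat s\|^2+8\alpha^2\le\frac{4\mu}\theta\big(f(x_k)-f(y_k)\big)+8\alpha^2 .$$

By (2) and (8), the differences $f(x_k)-f(y_k)$ for $k<K$ sum to at most $\alpha H=16\alpha^2K/\mu$. Hence $\sum_{k<K}1/\nu_k\le72\alpha^2K/(\theta\beta^2)$. The Cauchy–Schwarz inequality gives

$$\sum_{k<K}\nu_k\ge\frac{\theta\beta^2K}{72\alpha^2}\ge2^{-19}\theta KN .$$

Cycle $k$ makes at least $\nu_k$ calls, so the second estimate follows.

If $K=0$, it suffices to prove the classical bound $\mathcal T=\Omega(N)$. This is trivial for $N<2^{23}$. Otherwise take $J=\lfloor2^{-23}N\rfloor$, $\beta=M/2$, $\phi=\beta/\sqrt J$ and $H=R/4$, which satisfy (6). Run the construction with a limit of $J$ iterations. A call reveals at most one wall, so the construction lasts at least $J$ calls. ∎

*Remark 3.* Apart from the finiteness of cycles, the estimate of $\mathcal K$ uses only two of their properties. One is (5). The other is that each trial point has the form $x-\hat s/\mu$, with $\hat s$ a convex combination of returned subgradients. This estimate therefore remains valid if old planes are kept or aggregated. Our proof of the estimate of $\mathcal T$ does use the discarding of planes.

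## 5 Accelerated Method

Let $\eta>0$. We construct a mixed algorithm that attains the third term in the estimate of $\mathcal K$, up to a logarithm. It extrapolates towards an auxiliary point $v$, as in [7], and updates $v$ by projection on a level constraint, as in accelerated level methods [13]. The additional observation is that an extrapolated point rejected for being too high supplies a deep cut for $v$. Hence there cannot be many such points.

**Step 0.** Run the cycle $\pi(x_0,\theta)$. Put $S=\lceil\log_2(MD/\varepsilon)\rceil$, $E=2^{S-1}\varepsilon$ and $B=\{x:\|x-x_0\|\le D\}$.

**Step 1.** Begin a stage. Let $v$ be the best point called so far, and put

$$\tau=1/\max\big\{\sqrt{\mu D^2/E},\ Q\big\},\qquad\xi=\tau E/2 .$$

**Step 2.** Begin an attempt. Let $\bar x$ be the best point called so far. Call the oracle at $c=(1-\tau)\bar x+\tau v$, and put $h=f(c)-f(\bar x)$.

**Step 3.** If $h>\eta$, the attempt is *rejected*. Put $a(y)=f(c)+\langle s(c),y-c\rangle$ and go to Step 5.

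**Step 4.** Otherwise the attempt is *accepted*. Find $z=\pi(c,\vartheta)$, where

$$\vartheta=\max\Big\{\theta,\ \frac{h_++\xi/2}{h_++\xi}\Big\},$$

and let $a$ be the last aggregate plane of this cycle. If $f(z)\le f(\bar x)-\xi/2$, go to Step 6.

**Step 5.** If the set $\{y\in B:a(y)\le f(\bar x)-E\}$ is nonempty, replace $v$ by its projection on this set.

**Step 6.** If $q$ attempts have been rejected since the last cycle, run a cycle with parameter $\theta$ from the best point called so far.

**Step 7.** If the stage contains fewer than $5/\tau$ accepted attempts and fewer than $qQ$ rejected attempts, go to Step 2. Otherwise the stage ends. Stop if $E=\varepsilon$; if not, halve $E$ and go to Step 1.

At most $q$ calls separate two cycles. The value at each center exceeds the best earlier value by at most $\eta$. Thus the method is a mixed algorithm. Note also that $\tau\le1$ by (1), and that $\bar x,v,c\in B$.

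**Lemma 6.** *At the end of a stage, the best called point is an $E$-solution.*

*Proof.* The error at the start of the stage is at most $2E$. For the first stage this follows from $MD\le2^S\varepsilon$, and for later stages it follows by induction.

Suppose that the error at the end exceeds $E$. Then $x^*$ belongs to every set used at Step 5 in this stage. By the projection inequality, the squared displacements of $v$ sum to at most $D^2$.

Since $a$ is affine and $a(\bar x)\le f(\bar x)$, before each projection we have

$$a(v)-\big(f(\bar x)-E\big)\ge E+\frac{a(c)-f(\bar x)}\tau . \tag{18}$$

The displacement of $v$, multiplied by $\|\nabla a\|$, is at least the right-hand side. We count three kinds of attempts.

1) In a rejected attempt the displacement exceeds $\eta/(\tau M)\ge Q\eta/M$. Its square exceeds $D^2/(qQ)$, so there are fewer than $qQ$ such attempts.

2) Suppose that an accepted attempt reaches Step 5, and let $\delta$ be the last value of $\delta_i$ in its cycle. Then

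$$\vartheta\delta\le f(c)-f(z)<h+\xi/2 .$$

For $h\ge0$, the choice of $\vartheta$ gives $\delta<h+\xi$. For $h<0$ the same conclusion follows from $\vartheta\ge1/2$. By (4), the right-hand side of (18) is at least

$$\frac E2+\frac{\|\hat s\|^2}{2\mu\tau}\ge\|\hat s\|\sqrt{\frac E{\mu\tau}} .$$

Here $\hat s\ne0$, because $x^*$ satisfies the constraint of Step 5 and $v$ does not. The squared displacement is therefore at least $E/(\mu\tau)\ge\tau D^2$. There are at most $1/\tau$ such attempts.

3) Every other accepted attempt lowers the best value by at least $\tau E/4$. The total decrease is less than $E$, so there are fewer than $4/\tau$ such attempts.

Hence neither limit of Step 7 has been reached, which is a contradiction. ∎

**Theorem 3.** *Let $\eta>0$ and $Q\le P$. The method solves the problem in $O(\sqrt P+Q\log N)$ iterations, with $O(N)$ calls per iteration.*

*Proof.* By Lemma 6 the problem is solved by the end of the last stage. The values of $E$ form a geometric progression, so Step 4 runs at most $18\sqrt P+S(5Q+1)$ cycles. Step 6 runs at most $S\lceil qQ\rceil/q\le S(Q+1)$ cycles. By (1), $S\le\log_2N$ and $S\le1+\log_2P\le2\sqrt P$. This gives the number of iterations.

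By Lemma 2 and $q\le N$, it remains to show that

$$(1-\vartheta)\Delta(c)=\Omega\big(\varepsilon^2/(\mu D^2)\big) \tag{19}$$

for every cycle whose center $c$ is not an $\varepsilon$-solution. Since $\|c-x^*\|\le2D$, Lemma 1 gives $\Delta(c)\ge\varepsilon^2/(8\mu D^2)$. This proves (19) at Steps 0 and 6. It also proves (19) at Step 4 when $h\le\xi$, because then $1-\vartheta\ge(1-\theta)/4$.

If $h>\xi$, then $1-\vartheta\ge(1-\theta)\xi/(4h)$. Apply Lemma 1 to $c$ and $\bar x$, using $\|c-\bar x\|\le2\tau D$. We get

$$(1-\vartheta)\Delta(c)\ge\frac{1-\theta}8\min\Big\{\xi,\frac{\xi^2}{4\mu\tau^2D^2}\Big\}=\frac{1-\theta}8\min\Big\{\frac{\tau E}2,\frac{E^2}{16\mu D^2}\Big\}.$$

Now (19) follows from $E\ge\varepsilon$ and $\tau\ge1/P$. ∎

**Theorem 4.** *Under the assumptions of Section 2, the optimal complexities of deterministic mixed algorithms satisfy*

$$\mathcal K(q,0)=\Theta\big(\min\{P,N/q\}\big),\qquad\mathcal T(q,0)=\Theta\big(N\min\{P,N/q\}\big).$$

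*Moreover, for every $\eta\ge0$,*

$$c_1\min\{P,\ N/q,\ \sqrt P+Q\}\le\mathcal K(q,\eta)\le c_2\min\{P,\ N/q,\ \sqrt P+Q\log N\}, \tag{20}$$

*where $c_1,c_2>0$ depend only on $\theta$.*

*Proof.* The lower estimates are Theorem 2. The algorithm of Theorem 1 is admissible for every $\eta$ and gives the terms $P$ and $N/q$ of the upper estimates. The third term matters only for $Q\le P$, where Theorem 3 applies. ∎

**Corollary 1.** *Replace the cycle by the exact proximal step*

$$y_k=\arg\min_y\Big\{f(y)+\frac\mu2\|y-x_k\|^2\Big\},$$

*together with oracle calls at $x_k$ and $y_k$. Then (20) holds with absolute constants.*

*Proof.* Take $\theta=1/2$. An exact step satisfies (4) with $\hat s=\mu(x_k-y_k)$, $\delta_i=\Delta(x_k)$ and $a(y)=f(y_k)+\langle\hat s,y-y_k\rangle$. It also passes the descent test for every $\vartheta$, so (5) holds. The iteration counts in Theorems 1 and 3 therefore remain valid.

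For the lower bound take $m=0$. After the call at $x_k$, the resisting oracle computes the proximal point $z$ of the function $\tilde f$ obtained from (7) by deleting the hidden walls. It treats $z$ as a call, and repeats this computation until no wall is revealed.

For the last point we have $\tilde f(z)=f(z)$, while $\tilde f\le f$ everywhere. Hence $z$ is the exact proximal point of $f$. Each point computed in this way satisfies (12), since $\mu(x_k-z)\in\partial\tilde f(z)$. By symmetry and uniqueness, it lies in the span of $x_k$ and the chosen vectors. The proofs of Lemmas 4 and 5 and of the first estimate of Theorem 2 now apply without change. ∎

## 6 Conclusion

For deterministic algorithms in unrestricted dimension and under assumptions (1), the relaxation condition rules out any gain in worst-case order beyond running two methods independently. With at most $M^2/(\mu\varepsilon)$ auxiliary calls per serious step, every mixed algorithm needs order $\mu M^2D^4/\varepsilon^3$ calls in the worst case. The optimal order $N$ requires a budget of order $N$ for a single relaxation.

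A small violation of the condition changes the answer. For fixed $M,D,\mu,q,\theta$ and $\varepsilon\to0$, the optimal number of serious steps, or of exact proximal steps, is as follows.

| Permitted increase | Order of the number of steps |
|---|---|
| $0\le\eta\le\varepsilon^{3/2}$ | $\varepsilon^{-1}$ |
| $\varepsilon^{3/2}\le\eta\le\varepsilon^{3/4}$ | $\eta^{-2/3}$, up to a factor $\log(1/\varepsilon)$ |
| $\eta\ge\varepsilon^{3/4}\log^{3/2}(1/\varepsilon)$ | $\varepsilon^{-1/2}$ |

Thus, with a bounded number of auxiliary calls per step, full acceleration requires permission to go uphill by order $\varepsilon^{3/4}$. This is much more than the target accuracy.

The logarithmic gap in (20) remains open, as do the exact order of $\mathcal T(q,\eta)$ for general $\eta>0$ and the randomized case. Theorem 3 varies the descent parameter between cycles, and we do not know whether a constant parameter suffices.

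## References

1. Yarullin, R.: Constructing mixed algorithms on the basis of some bundle method. In: MOTOR 2020, CCIS 1275, pp. 150–163. Springer (2020)
2. Kiwiel, K.C.: Efficiency of proximal bundle methods. J. Optim. Theory Appl. **104**, 589–603 (2000)
3. Díaz, M., Grimmer, B.: Optimal convergence rates for the proximal bundle method. SIAM J. Optim. **33** (2023). arXiv:2105.07874
4. Liao, F.-Y., Zheng, Y.: Revisiting proximal bundle methods: improved rates under Hölder smoothness. arXiv:2609.15806 (2026)
5. Liang, J., Monteiro, R.D.C.: A proximal bundle variant with optimal iteration-complexity for a large range of prox stepsizes. SIAM J. Optim. **31** (2021). arXiv:2003.11457
6. Lin, Z., Zhang, Z.: Proximal bundle methods: global linear convergence under piecewise smoothness and universal acceleration. arXiv:2609.11480 (2026)
7. Güler, O.: New proximal point algorithms for convex minimization. SIAM J. Optim. **2**, 649–664 (1992)
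8. Beck, A., Teboulle, M.: Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems. IEEE Trans. Image Process. **18**, 2419–2434 (2009)
9. Nesterov, Yu., Gasnikov, A., Guminov, S., Dvurechensky, P.: Primal-dual accelerated gradient methods with small-dimensional relaxation oracle. arXiv:1809.05895 (2018)
10. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
11. Nemirovski, A.: On parallel complexity of nonsmooth convex optimization. J. Complexity **10**, 451–463 (1994)
12. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems 29 (2016)
13. Lan, G.: Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. Math. Program. **149**, 1–45 (2015)
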